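\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\texttt{cost}}
\newcommand{\score}{\texttt{score}}
\newcommand{\size}{\texttt{size}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pdim}{Pdim}
\DeclareMathOperator{\poly}{poly}

\title{Tight Sample Complexity Bounds for\\ Branch-and-Bound with Pseudocosts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programming solvers choose branching variables using \emph{pseudocosts}, which are running averages of the objective gains observed throughout the search tree. Existing theory shows that polynomially many training instances suffice to tune a branching rule whose scores depend only on the path to the current node. Pseudocosts do not have this property, and for them the best known bound is linear in the tree size $\kappa$. We determine the sample complexity of tuning the classical score parameter of pseudocost and reliability branching. Up to factors polynomial in the input length, it is $\sqrt\kappa$. For mixed-integer programs of polynomial length with $n$ binary variables, it is therefore $2^{n/2}$ up to polynomial factors, although only one real parameter is tuned. The upper bound extends to all scoring rules that are linear in running sums. The lower bound applies to every learning algorithm, and follows from a proof that branch-and-bound with pseudocosts can evaluate any succinctly described circuit using a constant number of nodes per wire. This simulation also shows that choosing the better of two parameter values is EXP-complete and, unconditionally, cannot be done polynomially faster than by running the solver with both.
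\end{abstract}

\section{Introduction}

Branch-and-bound (B\&B) drives every general-purpose integer programming solver, and the rule that selects branching variables has a large effect on its running time. Solvers make this selection from experience. Each time they branch, they record how much the LP bound moved per unit change in the branching variable, and they rank later candidates by the averages of these records. The averages are called \emph{pseudocosts}~\cite{Benichou}, and they are the basis of reliability branching~\cite{AKM} and its descendants. Classically, the smaller and larger predicted gains of a candidate are combined with weights $1-\mu$ and $\mu$. Computational studies have recommended several different values of $\mu$~\cite{Benichou,LS,AKM}, which makes it a natural parameter to learn from a \emph{training set} of instances.

A \emph{sample complexity} bound says how large that training set has to be. Balcan, Dick, Sandholm, and Vitercik~\cite{BDSV} and Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV} proved bounds polynomial in the depth of the search tree for \emph{path-wise} scoring rules, whose value at a node is determined by the path from the root to that node. A pseudocost collects information from the entire tree, so it is not path-wise. For such rules, the available bounds grow linearly with the number of nodes~\cite{BDSV,BPSV21,CB25}. This leaves an exponential gap for the rules that solvers rely on. It was not known whether the path-wise assumption is only a convenience of the analysis, or whether these rules are harder to tune. We show that they are exponentially harder, and we find the exact exponent.

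\subsection{Summary of main contributions}

We study B\&B with best-bound node selection and pseudocost or reliability branching, as defined in Section~\ref{sec:model}. Inputs are mixed-integer programs with at most $n$ binary variables and encoding length at most $L$, and the tree size is capped at $\kappa\le 2^{n+1}$. Our main result (Theorem~\ref{thm:main}) concerns the pseudo-dimension of the class $\cF$ of tree-size functions obtained by varying $\mu$. For a constant $c$, all large $\kappa$, and all $L\ge(\log\kappa)^c$,
\[
\frac{\sqrt\kappa}{(\log\kappa)^c}\ \le\ \pdim(\cF)\ \le\ \sqrt\kappa\,L^c .
\]
The same expressions, divided by $\varepsilon^2$, bound the number of samples needed to tune $\mu$ to within additive error $\varepsilon\kappa$. With no cap and inputs of polynomial length, the pseudo-dimension is $2^{n/2}n^{\pm O(1)}$, whereas it is $O(n^2)$ for path-wise rules. Too little data is also costly: for some distribution, a learner given $2^{n/3}/\poly(n)$ samples returns a parameter whose trees are $\Omega(2^{n/3})$ times larger than necessary (Theorem~\ref{thm:ratio}).

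Section~\ref{sec:upper} proves the upper bound for any algorithm whose scores are linear in running sums. The algorithm learns about $\mu$ only by comparing it with thresholds. A few updates to the sums cannot move a typical threshold by an extremely small nonzero amount. Roughly speaking, the $t$th bit of $\mu$ therefore takes $t$ updates to read, and $\kappa$ updates reveal only $\sqrt\kappa$ bits.

Section~\ref{sec:lower} shows that B\&B can be made to read that many bits. The main step is a simulation of circuits in which the pseudocosts act as registers and the queue of open nodes acts as an exponentially large memory. The solver is unmodified, and the circuit is encoded in its input. The simulation also bounds the computational cost of tuning (Theorem~\ref{thm:exp}). Deciding whether $\mu=0$ or $\mu=1$ gives the smaller tree on one instance is EXP-complete. It cannot be done in time $S^{1-\varepsilon}\poly(L)$, where $S$ is the size of the smaller tree.

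As in the prior work, our sample complexity results concern a real parameter and exact arithmetic. The exponential lower bound needs this: Corollary~\ref{cor:upper} shows that rounding the solver's records restores a polynomial bound. The computational lower bound holds with or without rounding.

\subsection{Additional related research}

Gupta and Roughgarden~\cite{GR} introduced the learning-theoretic model of algorithm configuration. Within integer programming, it has since been applied to infinite families of cuts~\cite{BPSV21,BPSV22} and to neural scoring rules~\cite{CB25}. Khalife and Lodi~\cite{KL} prove sample complexity lower bounds for learning maps from instances to cuts. Cheng and Basu~\cite{CB26} show that tiny changes in scores can change the tree size exponentially. Sharma~\cite{Sharma} proves that empirical tuning is NP-hard in several settings by encoding many decisions in one scalar, and also considers B\&B with a specially designed history-dependent controller. We know of no earlier superpolynomial sample complexity lower bound for tuning a standard branching rule, and of no earlier bound sublinear in $\kappa$ for pseudocosts.

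That a standard algorithm can be made to perform hard computations is familiar from the simplex method~\cite{DS,FS}. Our construction borrows several tools. These are the extraction of bits from a real parameter~\cite{BMM}, the encoding of circuits by linear inequalities~\cite{DLR}, the evaluation of circuits through a priority queue, known as time-forward processing~\cite{Chiang,Arge}, and approximate summation in Chinese remainder representation~\cite{DL}. Our final gadget offers a choice between a short and a long proof of infeasibility, as does a construction of Balcan et al.~\cite{BDSV}.

\section{Main tree search model}\label{sec:model}

\subsection{Branch-and-bound with pseudocosts}

An input $Q$ minimizes a linear objective over a rational polytope, subject to some variables $y_1,\dots,y_n$ being binary. A node is a partial assignment $\rho$ of these variables. A fixed deterministic LP solver either reports that the relaxation at $\rho$ is infeasible or returns an optimal vertex, with value $z(\rho)$ and binary part $y(\rho)$. The \emph{candidates} at $\rho$ are the fractional coordinates of $y(\rho)$.

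We follow Achterberg, Koch, and Martin~\cite{AKM}. For a candidate $i$ and a direction $\gamma\in\{0,1\}$, let $f_{i,\gamma}=|y_i(\rho)-\gamma|$. If the child $\rho'$ that fixes $y_i=\gamma$ is feasible, its \emph{gain} is $z(\rho')-z(\rho)$. Solving it yields an \emph{observation}, which is the gain divided by $f_{i,\gamma}$. The solver stores the sum $\sigma_{i,\gamma}$ and the number $\nu_{i,\gamma}$ of these observations. Their ratio is the pseudocost.

Fix an integer constant $\eta\ge1$. A candidate is \emph{reliable} if $\nu_{i,0},\nu_{i,1}\ge\eta$, and its estimated gains are then
\[
q_{i,\gamma}=f_{i,\gamma}\,\sigma_{i,\gamma}/\nu_{i,\gamma}.
\]
For unreliable candidates we allow any one of three standard rules. The first uses pseudocost $1$. The second uses the average of the pseudocosts defined so far in that direction, or $1$ if there are none. The third, which gives reliability branching, solves both children, records the observations, and uses the true gains. An infeasible child is then assigned a large gain with $\poly(L)$ bits. In all cases,
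\[
\score_\mu(i)=(1-\mu)\min\{q_{i,0},q_{i,1}\}+\mu\max\{q_{i,0},q_{i,1}\}.
\]
Algorithm~\ref{alg:bb} describes the search. Ties between leaves are broken by any fixed efficient rule.

\begin{algorithm}[t]
\caption{Branch-and-bound with pseudocosts}\label{alg:bb}
\begin{algorithmic}[1]
\Require Program $Q$, parameter $\mu\in[0,1]$
\State Set $\sigma=\nu=0$. Solve the root LP, and stop if it is infeasible or has no candidate.
\While{some leaf is unfathomed}
\State Take an unfathomed leaf $\rho$ with the smallest value $z(\rho)$.
\State Choose the candidate $i$ with the largest $\score_\mu(i)$, preferring the smallest index in a tie.
\State Add the children $y_i=0$ and $y_i=1$, solve their LPs, and record the observations.
\State Fathom all leaves that are infeasible, have no candidate, or cannot beat the incumbent.
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Problem formulation}

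Let $\size_\mu(Q)$ be the number of nodes built by Algorithm~\ref{alg:bb}, and let $\cost_\mu(Q)=\min\{\size_\mu(Q),\kappa\}$. We study $\cF=\{\cost_\mu:\mu\in[0,1]\}$ on the programs with at most $n$ binary variables and encoding length at most $L$. We assume $n\le L$ and $\kappa\le2^{n+1}$. Taking $\kappa=2^{n+1}$ amounts to having no cap. Logarithms are to base two, and constants may depend on $\eta$.

A learner receives independent samples from an unknown distribution over programs and returns a parameter $\hat\mu$. It \emph{$\varepsilon$-tunes} the solver if, for every distribution, with probability at least $0.99$,
\[
\mathbb E_Q[\cost_{\hat\mu}(Q)]\le\inf_\mu\mathbb E_Q[\cost_\mu(Q)]+\varepsilon\kappa .
\]
The \emph{pseudo-dimension} $\pdim(\cF)$ is the largest $N$ for which there are programs $Q_1,\dots,Q_N$ and reals $r_1,\dots,r_N$ such that the vector $(\ind[\cost_\mu(Q_i)>r_i])_{i\le N}$ takes all $2^N$ values. We use two standard facts~\cite{AB}.
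\begin{itemize}
\item[(F1)] With $O((\pdim(\cF)+\log(1/\delta))/\varepsilon^2)$ samples, with probability $1-\delta$, the sample average of every function in $\cF$ is within $\varepsilon\kappa$ of its expectation.
\item[(F2)] For $0<\varepsilon,\delta<1/64$, learning a class of binary classifiers of VC dimension $T$ to excess error $\varepsilon$ with confidence $1-\delta$ requires $\Omega(T/\varepsilon^2)$ samples~\cite[Theorem 5.2]{AB}.
\end{itemize}

\section{Generalization guarantees for tree search with running sums}\label{sec:upper}

We first isolate the property of pseudocosts that replaces the path-wise assumption. The \emph{height} of a fraction $p/q$ in lowest terms is $\max\{|p|,|q|\}$. For a vector $\sigma$, write $\bar\sigma=(\sigma,1)$.

\begin{definition}[Additive algorithms]
Let $s,B,U$ be positive integers. A deterministic algorithm with parameters $\mu\in[0,1]^d$ is \emph{$(s,B,U)$-additive} if it maintains a table $\sigma\in\mathbb Q^s$, initially zero, and every run satisfies the following.
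\begin{enumerate}
\item The table undergoes at most $U$ \emph{updates}. Each adds a rational of height at most $2^B$ to one entry.
\item The parameters are accessed only through finitely many \emph{tests}. A test is a triple $(j,u,v)$, where $j\in[d]$ and $u,v\in\mathbb Z^{s+1}$ have entries of absolute value at most $2^B$. It returns the sign of $\mu_j\ip u{\bar\sigma}-\ip v{\bar\sigma}$ for the current table.
\end{enumerate}
The steps of the algorithm may depend arbitrarily on the input and on the outcomes of earlier tests.
\end{definition}

When $\ip u{\bar\sigma}\ne0$, a test compares $\mu_j$ with the \emph{threshold} $\ip v{\bar\sigma}/\ip u{\bar\sigma}$. Otherwise its outcome does not depend on $\mu$. Thresholds can have about $UB$ bits, so counting them gives nothing better than a bound linear in $U$. Instead, we divide the run into windows of $r$ updates. We construct one grid that separates the different thresholds a given test can have within a window. The grid costs about $rB$ bits, and this cost is paid only once. Each window then costs $O(sB)$ bits, independently of $r$.

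Call a vector a \emph{$k$-sum} if it can be obtained from zero by at most $k$ updates.

\begin{lemma}\label{lem:grid}
For every integer $r\ge1$ there is a set $\cG\subseteq[0,1]$ with $\log|\cG|=O(rB+\log U)$ and the following property. Let $\sigma,\sigma'$ be $U$-sums whose difference is a $2r$-sum. If a test has distinct thresholds $\theta,\theta'\in[0,1]$ at $\sigma$ and $\sigma'$, then the closed interval between $\theta$ and $\theta'$ meets $\cG$.
\end{lemma}

\begin{proof}
Put
\[
M=2^B(1+U2^B),\qquad \Lambda=M2^{UB},\qquad H=2r\,2^{2B+2rB},\qquad \xi=\frac1{2HM}.
\]
Let $\cG$ consist of the points of $[0,1]$ of the form $a\pm(1+\xi)^k$, where $a$ is a rational of height at most $H$ and $k$ is an integer with $1/(2H\Lambda)\le(1+\xi)^k\le2(H+1)$. Then $|\cG|=O(H^2\xi^{-1}\log(H\Lambda))$, which gives the size bound.

Let the test be $(j,u,v)$. Both $|\ip u{\bar\sigma}|$ and $|\ip u{\bar\sigma'}|$ are at most $M$. The entries of $\sigma$ have a common denominator at most $2^{UB}$, so $\theta$ has denominator at most $\Lambda$. The entries of $\sigma-\sigma'$ have a common denominator $D\le2^{2rB}$. Hence $p=D\ip v{\bar\sigma-\bar\sigma'}$ and $q=D\ip u{\bar\sigma-\bar\sigma'}$ are integers of absolute value at most $H$. Substituting the definitions of the thresholds gives
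\[
D(\theta-\theta')\ip u{\bar\sigma'}=p-q\theta .
\]
The left side is nonzero, so $|\theta-\theta'|\ge|p-q\theta|/(HM)>0$. Let $a=p/q$ if $q\neq0$, and let $a=-1$ if $q=0$. In both cases $a$ has height at most $H$, $a\ne\theta$, and
\[
|\theta-\theta'|\ge\xi\,|\theta-a|,\qquad \frac1{H\Lambda}\le|\theta-a|\le H+1 .
\]
Move from $\theta$ toward $\theta'$ by the distance $\xi|\theta-a|$. This does not overshoot $\theta'$, and it multiplies the distance to $a$ by $1+\xi$ or by $1-\xi$. Since $1/(1-\xi)\ge1+\xi$, the distance to $a$ equals an integer power of $1+\xi$ at some point of the move. That point belongs to $\cG$.
\end{proof}

We can now prove the structural result behind our guarantee. A \emph{box} is a product of intervals, some of which may be single points.

\begin{lemma}\label{lem:boxes}
Fix an input of an $(s,B,U)$-additive algorithm. There is a partition of $[0,1]^d$ into $T$ boxes, with $\log T=O(dB(\sqrt{sU}+s))$, such that the run is the same for all parameters in a box.
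\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt{sU}\rceil$ and take $\cG$ from Lemma~\ref{lem:grid}. Begin with the boxes whose sides are points of $\cG$ or connected components of $[0,1]\setminus\cG$. Divide each run into at most $U/r+1$ windows by ending a window after every $r$th update. We refine the partition once per window.

Suppose that on a box $R$ the run is fixed until the start of some window, when the table is $\sigma_0$. Consider every test made during that window for any $\mu\in R$. It is made at a table $\sigma$ that is a $U$-sum and for which $\sigma-\sigma_0$ is an $r$-sum. Any two such tables differ by a $2r$-sum. The $j$th side of $R$ is a single point or an interval disjoint from $\cG$. By Lemma~\ref{lem:grid}, each triple $(j,u,v)$ therefore has at most one threshold in that side, over all these tables together.

There are at most $\Gamma=(2^{B+1}+1)^{2s+2}$ pairs $(u,v)$. Cutting each side at its thresholds, and keeping each threshold as a separate piece, splits $R$ into at most $(2\Gamma+1)^d$ boxes. On each of them every test under consideration has a fixed outcome, so the run is fixed through the end of the window. In total,
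\[
T\le\Big((2|\cG|+1)(2\Gamma+1)^{U/r+1}\Big)^d .
\]
Thus $\log T=O\big(d(rB+\log U+sB(U/r+1))\big)$, and the choice of $r$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:additive}
For any cost determined by the input and the run of an $(s,B,U)$-additive algorithm, the class of cost functions indexed by $\mu\in[0,1]^d$ has pseudo-dimension $O(d^2B(\sqrt{sU}+s))$.
\end{theorem}

\begin{proof}
For $N$ inputs, the boxes of Lemma~\ref{lem:boxes} have at most $2NT$ endpoints on each axis. The vector of $N$ costs thus takes at most $(4NT+1)^d$ values. The inequality $2^N\le(4NT+1)^d$ implies $N=O(d\log(2dT))$.
\end{proof}

Theorem~\ref{thm:additive} permits a separate parameter for each type of decision, as in~\cite{BPSV}. We apply it with $d=1$.

\begin{corollary}\label{cor:upper}
For Algorithm~\ref{alg:bb}, $\pdim(\cF)\le\sqrt\kappa\,\poly(L)$. If every observation is rounded to the nearest multiple of $2^{-p}$ before it is recorded, then $\pdim(\cF)\le O(p)+\poly(L)$.
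\end{corollary}

\begin{proof}
Stop the search once it has at least $\kappa$ nodes. The table $(\sigma_{i,\gamma})$ has $s\le2n$ entries and undergoes $U=O(n\kappa)$ updates. Vertices of node LPs have $\poly(L)$ bits, and hence so do observations. The counts $\nu_{i,\gamma}$ have $O(n)$ bits. Under each rule for unreliable candidates, every $q_{i,\gamma}$ is therefore an affine function of $\sigma$ whose coefficients have $\poly(L)$ bits. Deciding which of $q_{i,0},q_{i,1}$ is smaller requires no access to $\mu$. After clearing denominators, a comparison of two scores is a test with $B=\poly(L)$. Theorem~\ref{thm:additive} gives the first bound.

With rounding, $2^p\bar\sigma$ is integral, so every threshold has height at most $2^{p+\poly(L)}$. The rationals of this height divide $[0,1]$ into $2^{O(p)+\poly(L)}$ points and intervals. All parameters in one of these pieces define the same function $\cost_\mu$, and $\pdim(\cF)\le\log|\cF|$.
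\end{proof}

\section{Matching lower bounds for integer programming}\label{sec:lower}

The lower bound has three steps. We first show how to prescribe the LP solutions at exponentially many nodes using a short program. We then prescribe them so that Algorithm~\ref{alg:bb} evaluates a circuit whose gates can be compared with $\mu$. Finally, we give a circuit that extracts $T$ bits from $\mu$ with about $T^2$ wires.

\subsection{Prescribing the LP relaxations}

A point $y\in[0,1]^n$ \emph{extends} a partial assignment $\rho$ if it agrees with $\rho$ on the domain of $\rho$.

\begin{definition}[Plans]
A \emph{plan} consists of disjoint sets of \emph{live} and \emph{dead} partial assignments. Each live $\rho$ has a point $y(\rho)\in\{0,\frac12,1\}^n$ extending $\rho$ and a rational value $z(\rho)\ge n$. For every live $\rho$ we require:
\begin{itemize}
\item[(P1)] $y(\rho)$ extends no dead assignment;
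\item[(P2)] if $y(\rho)$ extends a live $\rho'$, then either $z(\rho')\le z(\rho)-n$, or $\rho'$ has the same point and value as $\rho$.
\end{itemize}
A \emph{description of size $C\ge n$} lists at most $C$ subsets of $[n]$, including the domains of all live and dead assignments. For each listed set $I$ it gives a Boolean circuit of size at most $C$, counting outputs. On input $\rho\in\{0,1\}^I$, the circuit reports whether $\rho$ is live, dead, or neither. For live $\rho$ it also outputs $y(\rho)$ and the numerator and denominator of $z(\rho)$.
\end{definition}

\begin{lemma}\label{lem:plan}
From a description of size $C$, one can construct in time $\poly(C)$ a program with $n$ binary variables that realizes the plan. That is, its relaxation is infeasible at every dead assignment, and at every live $\rho$ its relaxation has value $z(\rho)$ and all optimal solutions have binary part $y(\rho)$.
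\end{lemma}

The proof, given in Appendix~\ref{app:plan}, evaluates the circuits with continuous variables and switches a circuit off when one of its inputs equals $\frac12$.

\subsection{Evaluating circuits with pseudocosts}

\begin{definition}[Networks]
The gates of a \emph{network} are the positive integers, and one gate $i^*$ is the output. There are $m$ \emph{wires}. A wire $(j,J,w_0,w_1)$ has a source gate $j$, a nonempty finite interval $J$ of target gates with $\min J>j$, and rational weights $w_0,w_1$. For $\mu\in[0,1]$, the value of gate $i$ is
\[
\beta_i=\ind[\mu+X_i>0],\qquad\text{where } X_i=\sum_{\text{wires }(j,J,w_0,w_1)\,:\ i\in J}w_{\beta_j}.
\]
A \emph{description of size $C$} consists of $m,i^*\le2^C$ and a Boolean circuit of size at most $C$, counting outputs, that maps $k\in[m]$ to the binary encoding of the $k$th wire.
\end{definition}

Networks contain Boolean circuits. A gate fed by two wires with weights $(4,-2)$ computes NAND for every $\mu$. A gate fed by one wire from gate $1$, with weights $(2,2)$ or $(-2,-2)$, is a constant. Gate $1$ itself has value $\ind[\mu>0]$.

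The next lemma is our main technical contribution. Let $h_0=\lceil\log\eta\rceil$.

\begin{lemma}\label{lem:sim}
Suppose we are given a description of size $C$ of a network with $m$ wires, and integers $g\ge0$ and $h$ with $2^h\ge4m+\eta(g+3)+2$. In time $\poly(C,g,h)$ we can construct a program $Q$ with $h+g+7$ binary variables such that, for every $\mu\in[0,1]$,
\[
\size_\mu(Q)=\begin{cases}
S^-:=22\cdot2^h+3&\text{if the network outputs }1,\\
S^+:=22\cdot2^h+2^{h+g-h_0+2}-1&\text{if the network outputs }0.
\end{cases}
\]
\end{lemma}

\begin{proof}
The $n=h+g+7$ binary variables are \emph{control variables} $e_0,\dots,e_3$, \emph{counter variables} $t_1,\dots,t_h$, and \emph{registers} $a_0,\dots,a_{g+2}$. We give $a_1$ and $a_2$ the largest indices, so they lose ties against all other variables.

\medskip\noindent\emph{Step 1: a list of instructions.}
An \emph{instruction} consists of three distinct registers $u,v,r$, integer times $1\le\tau<\tau'$, and vectors $w_u,w_v\in\mathbb Q^2$ with coordinates indexed by $\{0,1\}$. Its intended meaning is that the solver compares $u$ with $v$ at time $\tau$, and if it prefers $x\in\{u,v\}$, then $w_x$ is written to $r$ at time $\tau'$. Writing means adding to the contents of the register.

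For each register $r$ we include $\eta$ \emph{warm-up} instructions, with $\tau=1$, $\tau'=2$, and $w_u=w_v=0$. For each $r\in\{a_1,a_2\}$ we include one \emph{offset} instruction, with $\tau=1$, $\tau'=3$, and $w_u=w_v=(0,1)$. In all of these, $u$ and $v$ are the first two registers other than $r$.

Let $D=m+3$. If the $k$th wire is $(j,[i_1,i_2],w_0,w_1)$, we include the four instructions below, in which a scalar $w$ stands for the vector $(w,w)$.
\[
\begin{array}{ccc|cc|cc}
u&v&r&\tau&\tau'&w_u&w_v\\\hline
a_1&a_0&a_2&jD&jD+k&2&-2\\
a_1&a_0&a_2&jD&jD+k+1&-2&2\\
a_2&a_0&a_1&jD+k&i_1D&w_1&w_0\\
a_2&a_0&a_1&jD+k&i_2D+1&-w_1&-w_0
\end{array}
\]
The first pair copies the value of gate $j$ to $a_2$ for one time step. The second pair delivers the weight of the wire to $a_1$ and later withdraws it. We pad the list with warm-up instructions to length $2^h$ and index it by $\{0,1\}^h$.

\medskip\noindent\emph{Step 2: the plan.}
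Put $W=n2^{C+1}$, $G_0=W$, $G_1=3W$, and $K=4nW$. Then $n\le W/2$, and all entries of written vectors have absolute value at most $W/2$. For a binary string $\pi$, let $G(\pi)=\sum_jG_{\pi_j}$. We specify the point of a live assignment by listing its candidates. These equal $\frac12$, and all other unfixed variables equal $0$.

The \emph{root} is the empty assignment. It has candidate $e_0$ and value $W$.

The \emph{counter} consists of the assignments $e_0=0$, $(t_1,\dots,t_j)=\pi$, for $0\le j\le h$. The value is $2W+G(\pi)\le K$. The candidate is $t_{j+1}$ if $j<h$, and $e_1$ if $j=h$.

Below the counter leaf $\pi\in\{0,1\}^h$ lies a \emph{thread} that executes instruction $\pi$. Let $Z=2\tau K$ and $Z'=(2\tau'-1)K\ge Z+K$. The live assignments of the thread add the following fixings to those of the counter leaf, for all $x\in\{u,v\}$ and $\alpha,\gamma\in\{0,1\}$.
\[
\begin{array}{c|l|c|l}
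\text{stage}&\text{additional fixings}&\text{candidates}&\text{value}\\\hline
1&e_1=0&u,v&Z\\
2&e_1=0,\ x=\alpha&e_2&Z+G_\alpha\\
3&e_1=e_2=0,\ x=0&r&Z+2W\\
3&e_1=e_2=0,\ x=1&r&Z'\\
4&e_1=e_2=0,\ x=0,\ r=\gamma&e_3&Z+2W+G_\gamma\\
4&e_1=e_2=0,\ x=1,\ r=\gamma&e_3&Z'+G_\gamma+w_x[\gamma]
\end{array}
\]
The dead assignments of the thread are obtained by adding $e_1=1$ to the counter leaf, $e_2=1$ to an assignment of stage 2, or either value of $e_3$ to an assignment of stage 4.

Finally, let $\ell_1,\dots,\ell_\lambda$ be the variables $t_{h_0+1},\dots,t_h,a_3,\dots,a_{g+2}$, so that $\lambda=h+g-h_0\ge1$. Let $\tau^*=i^*D$. The \emph{tail} consists of the assignments $e_0=1$, $(\ell_1,\dots,\ell_j)=\pi$, for $0\le j\le\lambda$. The value is $2\tau^*K+G(\pi)$, which lies in $[2\tau^*K,(2\tau^*+1)K)$. The candidates are $a_1$ and, if $j<\lambda$, also $\ell_{j+1}$. Adding either value of $a_1$ to a tail assignment gives a dead assignment.

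\medskip\noindent\emph{Step 3: the plan is valid.}
Branching on any candidate of a live assignment gives two assignments that are live or dead. The value of a live child exceeds that of its parent by at least $W/2\ge n$. Thus (P2) holds when $\rho'$ is an ancestor of $\rho$.

A point cannot extend an assignment that fixes one of its candidates. Hence a point of the root, counter, or tail extends only its own assignment and its ancestors. A point of a thread extends only its ancestors outside that thread. Inside the thread it extends no dead assignment: no point has $e_1=1$ or $e_2=1$, and the other dead assignments fix one of its candidates. Every live assignment of a later stage also fixes one of its candidates.

The only remaining assignments that such a point can extend are those with $x=0$ in the same or an earlier stage. Suppose first that its own assignment has $x=0$. Then those that it extends in the same stage have the same point and value, and those in earlier stages have values smaller by at least $W$. Suppose next that its own assignment has $x=1$. In stage 2 the values to compare are $Z+3W$ and $Z+W$. In stages 3 and 4 its value is at least $Z+K$, while assignments with $x=0$ have value at most $Z+5W$. This proves (P1) and (P2).

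The plan uses $O(n^2)$ domains, and instruction $\pi$ is computable from $\pi$ with the describing circuit of the network. So the plan has a description of size $\poly(C,n)$. Let $Q$ be the program given by Lemma~\ref{lem:plan}. On $Q$, Algorithm~\ref{alg:bb} meets only live and dead assignments. It never finds an incumbent, so it expands every live node that it creates.

\medskip\noindent\emph{Step 4: the solver executes the instructions.}
Values increase along every edge between live nodes. Therefore, when best-bound search expands a node, it has already expanded every live node of the final tree with a smaller value, and none with a larger value.

Let $x$ be a register or counter variable. Whenever $x$ is a candidate, its two children are both live or both dead. It thus has the same number $\nu_x$ of observations in each direction. Define its \emph{excess} $E_x\in\mathbb Q^2$ by letting $E_x[\gamma]$ be the sum of $(\text{gain}-G_\gamma)$ over its observations in direction $\gamma$. Candidates always equal $\frac12$, so for reliable $x$ the estimate $q_{x,\gamma}$ is the average gain $G_\gamma+E_x[\gamma]/\nu_x$. Each gain is within $W/2$ of $G_\gamma$, so $q_{x,0}<q_{x,1}$ and
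\begin{equation}\label{eq:score}
\score_\mu(x)=(1+2\mu)W+\frac{(1-\mu)E_x[0]+\mu E_x[1]}{\nu_x}.
\end{equation}

By inspection of the plan, excess changes only when a node of stage 3 with $x=1$ is expanded. Each thread produces exactly one such node, and $x$ is the register chosen at its stage 1. The node has value $(2\tau'-1)K$, and branching there adds $w_x$ to $E_r$. The warm-up instructions make all registers reliable once the nodes of value $3K$ have been expanded. Nonzero vectors are written at values at least $5K$, so strong branching never duplicates them. We conclude that
\begin{equation}\label{eq:time}
\text{at values in }[2\tau K,(2\tau+1)K),\quad E_r\text{ is the sum of the vectors written to $r$ at times }\le\tau .
\end{equation}
All registers other than $a_1,a_2$, and all counter variables, have zero excess throughout. For $\tau\ge3$, each $x\in\{a_1,a_2\}$ has an excess of the form $(X,X+1)$. By \eqref{eq:score} and the tie-breaking rule, it is preferred to a reliable variable of zero excess exactly when $\mu+X>0$. The counts $\nu_x$ play no role in this comparison.

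\medskip\noindent\emph{Step 5: the instructions evaluate the network.}
The two instructions of each pair compare the same registers at the same time, so they make the same choice and their writes cancel. We claim, by induction on $i$, that $E_{a_1}=(X_i,X_i+1)$ at time $iD$.

Consider wire $k$ with source $j<i$. By the induction hypothesis, its first pair prefers $a_1$ exactly when $\beta_j=1$. At time $jD+k$, the only uncancelled writes to $a_2$ are the offset and the first write of this pair. So $E_{a_2}$ is $(2,3)$ if $\beta_j=1$, and $(-2,-1)$ otherwise. The second pair therefore prefers $a_2$ exactly when $\beta_j=1$. Its net contribution to $E_{a_1}$ at time $iD$ is $(w_{\beta_j},w_{\beta_j})$ if $i\in[i_1,i_2]$, and zero otherwise. Wires with source $j\ge i$ have not yet written to $a_1$. Adding the offset proves the claim.

\medskip\noindent\emph{Step 6: the size of the tree.}
Whichever register it chooses, a thread has $2+2+4+4+8=20$ nodes below its counter leaf. The root, counter, and threads thus contribute $22\cdot2^h$ nodes.

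The counter branches $2^{j-1}$ times on $t_j$, so all of $\ell_1,\dots,\ell_\lambda$ are reliable before the tail is expanded. By \eqref{eq:time} and Step 5, $E_{a_1}=(X_{i^*},X_{i^*}+1)$ throughout the tail. If the output is $1$, the solver branches on $a_1$ at once, and the tail contributes three nodes. If the output is $0$, it branches on $a_1$ only when no other candidate remains. The tail then contributes a complete binary tree with $2^{\lambda+2}-1$ nodes.
\end{proof}

\subsection{Extracting bits from the parameter}

Binary search for $T$ bits of $\mu$ would use the weight $2^{-T}$, which a short description cannot output. We instead write each threshold as a sum of fractions with small prime denominators.

\begin{lemma}\label{lem:bits}
For all large $T$ there is a surjection $\mu\mapsto(x_0(\mu),\dots,x_{T-1}(\mu))$ from $[0,1]$ onto $\{0,1\}^T$ with the following property. For every $i<T$ and $b\in\{0,1\}$, some network with $T^2\poly(\log T)$ wires and a description of size $\poly(\log T)$ outputs $\ind[x_i(\mu)=b]$ for all $\mu\in[0,1]$.
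\end{lemma}

\begin{proof}
Let $R=T+2$, let $p$ range over the primes up to $R$, and let $P$ be their product. By the prime number theorem, $P\ge2^R$ for large $T$. First compute $\omega_p=(P/p)^{-1}\bmod p$ for each $p$, using at most $R$ modular multiplications and one inversion, and set $r_p=0$. Then, for $k=T-1,\dots,0$, perform the following steps.
\begin{enumerate}
\item Set $r'_p=(r_p+2^k\omega_p)\bmod p$ for each $p$.
\item Using a running sum, compute the integer $z$ nearest to $\frac1{8R}\sum_p\lfloor8Rr'_p/p\rfloor$.
\item Set $x_k=\ind[\mu+z-\sum_pr'_p/p>0]$.
\item If $x_k=1$, replace each $r_p$ by $r'_p$.
\end{enumerate}
At the end, output $\ind[x_i=b]$.

In round $k$, let $Y=2^k+\sum_{j>k}2^jx_j$. By induction, $r'_p\equiv Y\omega_p\pmod p$. Hence $\sum_pr'_p(P/p)\equiv Y\pmod P$, and $\sum_pr'_p/p$ is an integer plus $Y/P$. We have $0<Y/P\le\frac14$, and the truncations in step 2 lose at most $\frac18$ in total. So $z$ is that integer, and step 3 sets $x_k=\ind[\mu>Y/P]$. For an integer $0\le Y^*<2^T$ and $\mu=(Y^*+1)/P$, the procedure therefore produces the binary digits of $Y^*$. This proves surjectivity.

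Step 3 is a single gate. The bit of $r'_p$ with place value $2^j$ feeds it with weights $(0,-2^j/p)$, and the bit of $z$ with place value $2^j$ feeds it with weights $(0,2^j)$. The rest of the procedure consists of $O(R^2)$ operations on words of $O(\log R)$ bits. Each is a NAND circuit of size $\poly(\log R)$, with $2^k\bmod p$ obtained by repeated squaring. This gives the bound on the number of wires.

To describe the network, let the loops run over all integers up to $R$, with composite indices passing their data along unchanged. Primality has circuits of size $\poly(\log R)$~\cite{AKS}. Label each gate by its loop indices, its step, and its position within the circuit for that step, in order of execution. An operation takes its inputs from its loop indices, supplied as constants, and from earlier operations whose indices are equal to its own, adjacent to them, or at the end of a loop. The output operation reads round $i$. So the ends and weights of a wire are computable from its label in time $\poly(\log R)$. Unused wire labels receive weights zero.
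\end{proof}

\subsection{Tight bounds for branch-and-bound}

\begin{theorem}\label{thm:main}
There are constants $c,\varepsilon_0>0$ such that, for all sufficiently large $\kappa\le2^{n+1}$ and all $L\ge(\log\kappa)^c$,
\[
\frac{\sqrt\kappa}{(\log\kappa)^c}\le\pdim(\cF)\le\sqrt\kappa\,L^c .
\]
For $0<\varepsilon\le\varepsilon_0$, the number of samples needed to $\varepsilon$-tune the solver lies between $\sqrt\kappa/(\varepsilon^2(\log\kappa)^c)$ and $\sqrt\kappa\,L^c/\varepsilon^2$.
\end{theorem}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:upper} and (F1), using the parameter with the smallest average cost on the sample.

For the lower bounds, let $g=h_0+5$ and $h=\lfloor\log\kappa\rfloor-h_0-13$. For some $T\ge2^{h/2}/\poly(h)$, the networks of Lemma~\ref{lem:bits} satisfy the hypothesis of Lemma~\ref{lem:sim}. We obtain programs $Q_{i,b}$ of length $\poly(h)$ with $\lfloor\log\kappa\rfloor-1\le n$ binary variables. Their trees have fewer than $\kappa$ nodes, so the cap has no effect and
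\begin{equation}\label{eq:loss}
\cost_\mu(Q_{i,b})=S^-+(S^+-S^-)\,\ind[x_i(\mu)\ne b].
\end{equation}
Here $S^+-S^-=2^{h+7}-4=\Omega(\kappa)$. Since $\mu\mapsto x(\mu)$ is onto, the programs $Q_{i,1}$ witness $\pdim(\cF)\ge T$.

Moreover, \eqref{eq:loss} is a shifted and rescaled classification loss of the classifier $i\mapsto x_i(\mu)$ on the labeled example $(i,b)$. These classifiers form a class of VC dimension $T$. Replacing each example $(i,b)$ by $Q_{i,b}$ turns a learner that $\varepsilon$-tunes the solver into one that learns this class to excess error $O(\varepsilon)$. By (F2), it needs $\Omega(T/\varepsilon^2)$ samples.
\end{proof}

The lower bound is not limited to learners that aim for a nearly optimal parameter.

\begin{theorem}\label{thm:ratio}
There is a constant $c$ such that the following holds for all large $n$. For every learner that uses at most $2^{n/3}/n^c$ samples, there is a distribution over programs with $n$ binary variables and length at most $n^c$ for which
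\[
\mathbb E[\size_{\hat\mu}(Q)]\ge\Omega(2^{n/3})\cdot\min_\mu\mathbb E[\size_\mu(Q)].
\]
The expectation on the left includes the sample and any randomness of the learner.
\end{theorem}

\begin{proof}
Construct the programs $Q_{i,b}$ with $h=\lfloor2n/3\rfloor$ and $g=n-h-7$. Then $T\ge2^{n/3}/\poly(n)$ and $S^+/S^-=\Omega(2^{n/3})$. Draw $b_0,\dots,b_{T-1}$ uniformly at random, and let the distribution be uniform on the programs $Q_{i,b_i}$. Some $\mu$ achieves size $S^-$ on all of them. A learner with at most $T/2$ samples misses at least half of the indices. At each missed index, $x_i(\hat\mu)\ne b_i$ with probability $\frac12$. Its expected tree size is thus at least $S^+/4$ on average over the $b_i$, and hence for some choice of them.
\end{proof}

\subsubsection{Comparison to existing bounds}

If the estimates $q_{i,\gamma}$ are replaced by the true gains, the score becomes path-wise and the pseudo-dimension is $O(n^2)$~\cite{BDSV,BPSV}. By Theorem~\ref{thm:main}, estimating those gains by pseudocosts raises it to $2^{n/2}n^{\pm O(1)}$ on inputs of polynomial length.

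The bounds for arbitrary scoring rules~\cite{BDSV,CB25} give $O(\kappa\log n)$ in our setting. Corollary~\ref{cor:upper} improves the dependence on $\kappa$ quadratically, at the price of a dependence on $L$. That price is unavoidable.

\begin{theorem}\label{thm:long}
If the encoding length is unrestricted, then $\pdim(\cF)=\Omega(\kappa)$ for all large $\kappa\le2^{n+1}$.
\end{theorem}

\begin{proof}
Take $g,h$ as in Theorem~\ref{thm:main} and $T=2^{h-4}$. For $k\in[T]$, let gate $k+1$ compute
\[
x_k=\ind\Big[\mu-2^{-k}-\sum_{j<k}2^{-j}x_j>0\Big].
\]
This uses the wires $(1,\{k+1\},-2^{-k},-2^{-k})$ for $k\le T$ and $(k+1,[k+2,T+1],0,-2^{-k})$ for $k<T$. One more wire, with weights $(-2,2)$, copies a chosen $x_i$ to the output gate $T+2$. There are $2T$ wires, so Lemma~\ref{lem:sim} applies. Each string $x\in\{0,1\}^T$ occurs at $\mu=2^{-T}+\sum_j2^{-j}x_j$. The $T$ resulting programs therefore witness $\pdim(\cF)\ge T$.
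\end{proof}

\subsection{The time needed to compare two configurations}

Configuration procedures such as those of~\cite{KLL,WGS} compare parameter values by running the solver under time limits. Running two values side by side identifies the better one after $O(S)$ nodes, where $S$ is the size of the smaller tree. In the worst case, no method of inspecting the instance improves on this by a power of $S$.

\begin{theorem}\label{thm:exp}
Deciding whether $\size_0(Q)<\size_1(Q)$ is EXP-complete. For every $\varepsilon>0$, no deterministic multitape Turing machine decides it in time $S^{1-\varepsilon}\poly(L)$, where $S=\min\{\size_0(Q),\size_1(Q)\}$. Both lower bounds hold under the promise that the larger tree has at least $S^2$ nodes and that all observations are integers.
\end{theorem}

\begin{proof}
Running Algorithm~\ref{alg:bb} twice takes exponential time, which gives membership in EXP.

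Fix a machine that halts within $2^k$ steps on an input of length at most $k$. Appendix~\ref{app:tm} constructs, in time $\poly(k)$, a description of a NAND circuit with $2^k\poly(k)$ wires that outputs whether the machine accepts. View it as a network, and take the exclusive-or of its output with gate $1$. The new output equals the answer of the machine at $\mu=0$, and its negation at $\mu=1$. Apply Lemma~\ref{lem:sim} with $h=k+O(\log k)$ and $g=h+h_0+8$. Then $\size_0(Q)<\size_1(Q)$ exactly when the machine accepts. We have $L=\poly(k)$, $S=S^-\le25\cdot2^h$, and $S^+\ge2^{2h+10}\ge S^2$. All weights are integers, and hence so are all observations.

Taking $k$ polynomial in the input length proves EXP-hardness. For the second claim we may assume $\varepsilon<1$. An algorithm with the stated running time would decide every language of time complexity $O(2^N)$, where $N$ is the input length, in time $2^{(1-\varepsilon)N}\poly(N)$. This contradicts the time hierarchy theorem~\cite{HS}.
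\end{proof}

The argument also covers the product score $q_{i,0}\,q_{i,1}$. Omit the offset instructions in Lemma~\ref{lem:sim}. The estimates of a reliable register or counter variable are then $(W+\zeta,3W+\zeta)$, where $|\zeta|\le W/2$ and $\zeta$ has the sign of its excess. Their product is increasing in $\zeta$, so the solver evaluates the network at $\mu=0$. Consequently, given $Q$ and $S$, it is EXP-hard to distinguish tree size at most $S$ from tree size at least $S^2$ under the product score, and this cannot be done in time $S^{1-\varepsilon}\poly(L)$.

\section{Conclusions and future research}

Up to factors polynomial in the input length, the sample complexity of tuning pseudocost and reliability branching is the square root of the tree size. Guarantees polynomial in the depth therefore cannot be extended to these rules without a further assumption, such as bounded precision. The source of the difficulty is that pseudocosts let distant parts of the tree communicate, which is enough for general computation.

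Several questions remain. Our simulation uses the best-bound queue as memory, and we do not know the correct exponent for depth-first search, to which our upper bound still applies. Our hard instances are infeasible worst-case programs with continuous variables, and our solver uses no presolve or cuts. It would be interesting to find hard pure binary programs, or to prove that random perturbation of the input restores a polynomial bound. Finally, Theorem~\ref{thm:additive} allows only one parameter in each comparison. How the exponent of $\kappa$ behaves when many history-dependent scores are weighted together is open.

\appendix

\section{Realizing a plan}\label{app:plan}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
After increasing $C$ by a constant factor, we may assume that the circuits consist of NAND gates and constants. We may also assume that on an assignment that is not live, they output numerator $0$, denominator $1$, and point $0$. Each coordinate of the point is represented as the average of two output bits.

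The program minimizes a continuous variable $z\in[0,2^C]$, and its binary variables are $y_1,\dots,y_n$. For each listed set $I$, we add the following constraints on fresh continuous variables.
\begin{enumerate}
\item Feed $y_I$ to the circuit for $I$. For a NAND gate with inputs $\alpha,\alpha'$, add a variable $\beta\in[0,1]$ with $\beta\ge1-\alpha$, $\beta\ge1-\alpha'$, and $\beta\le2-\alpha-\alpha'$. These constraints are always satisfied by $\beta=1-\min\{\alpha,\alpha'\}$, and they force the correct value on Boolean inputs. The outputs give linear expressions for the indicator $\delta\in[0,1]$ of being dead, the point $\hat y\in[0,1]^n$, the numerator $p\in[0,2^C]$, and the bits $q_k\in[0,1]$ of the denominator $q=\sum_k2^kq_k$.
\item For $i\in I$, add $\phi_i\ge0$ with $\phi_i\le y_i$ and $\phi_i\le1-y_i$. Put $\phi=2\sum_{i\in I}\phi_i$, and require $\delta\le\phi$.
\item Add $v\in[0,2^C]$ and variables $v_k$ with $0\le v_k\le v$ and $v_k\le2^Cq_k$. Require $\sum_k2^kv_k\ge p-2^C\phi$.
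\item Require $z\ge v+\|y-\hat y\|_1$, written with one auxiliary variable in $[0,1]$ for each absolute value.
\end{enumerate}

Suppose a node fixes $y_I=\rho$. Then the circuit for $I$ is evaluated exactly and $\phi=0$. If $\rho$ is dead, the constraint $\delta\le\phi$ fails. If $\rho$ is live, then $qv\ge\sum_k2^kv_k\ge p$, so every feasible solution satisfies
\begin{equation}\label{eq:cone}
z\ge z(\rho)+\|y-y(\rho)\|_1 .
\end{equation}

It remains to show that, for live $\rho$, the choice $y=y(\rho)$ and $z=z(\rho)$ satisfies the constraints of every listed set $I$. If $y_I$ has a coordinate equal to $\frac12$, we can make $\phi\ge1$ and set $v=v_k=0$. The last constraint holds because $z(\rho)\ge n$. Otherwise $y_I$ is an assignment $\rho'$, which is not dead by (P1). Set $v=p/q$ and $v_k=q_kv$. If $\rho'$ is live, the last constraint follows from (P2). If it is not live, then $v=0$ and the constraint again follows from $z(\rho)\ge n$.

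Together with \eqref{eq:cone}, this shows that the optimal value at $\rho$ is $z(\rho)$, and that it is attained only when $y=y(\rho)$.
\end{proof}

\section{Succinct circuits for Turing machines}\label{app:tm}

We recall the recursive simulation of Pippenger and Fischer~\cite{PF} in a form that makes its short description evident. Fix a multitape machine, and let halting configurations repeat forever. The circuit $\Phi_j$ receives the state and, for each tape, the cells within distance $2^j$ of the head. It outputs the state, the contents of those same cells, and the displacement of each head after $2^j$ steps. The circuit $\Phi_0$ has constant size.

To build $\Phi_{j+1}$, first apply $\Phi_j$ to the central cells of each tape segment. Rotate each segment cyclically so that its head returns to the center, and apply a second copy of $\Phi_j$ to the central cells. Then undo the rotations and add the displacements. A head moves at most $2^j$ cells during the first application, so the second application reads no cell that has wrapped around.

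A rotation consists of $O(j+1)$ layers of multiplexers, each of which conditionally shifts by a power of two in one direction. Thus $|\Phi_{j+1}|\le2|\Phi_j|+O((j+1)2^j)$, and $|\Phi_k|=O(k^22^k)$.

Give every copy of every $\Phi_j$ its own input and output buffer gates. Each wire then stays within one level of the recursion or joins a copy to its parent. A gate is identified by its path in the recursion and its position in a buffer, rotation, adder, or copy of $\Phi_0$. Its predecessors follow from this identifier by arithmetic on $O(k)$-bit numbers. Converting between identifiers and positions in the order of evaluation requires only the sizes of $\Phi_0,\dots,\Phi_k$. Finally, supply the initial configuration, whose input has length at most $k$, through constant gates, and test whether the final state is accepting. Each wire of the resulting NAND circuit is computable from its number in time $\poly(k)$. A describing circuit can therefore be constructed in time $\poly(k)$.

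\end{document}
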